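# Finite-sample efficiency in semi-supervised linear regression with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete covariates and unlabelled observations often occur in the same regression problem. For the non-sparse linear model, Risebrow and Berrett (2026) found the minimax risk up to constant factors. They require well-conditioned covariates, few or balanced missingness patterns, and either a bounded signal-to-noise ratio or a large unlabelled sample. We determine the risk at each parameter value, together with its leading constant. For Gaussian data, we give a polynomial-time estimator whose prediction risk is at most $1+Cp/\nu$ times the Cramér–Rao bound, plus a term exponentially small in $\nu$. Here $p$ is the dimension and $\nu\ge Cp$ is an effective sample size, which can be large even if no pattern occurs twice. The constant $C$ does not depend on the patterns or the signal-to-noise ratio. Given $\nu$ rows containing every covariate, it does not depend on the covariance either. Lower bounds identify the local minimax rate at every signal-to-noise ratio and give the exact first-order minimax risk. Under the weaker moment conditions of the earlier work, the Cramér–Rao bound is still attained up to a constant factor.

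## 1 Introduction

### 1.1 Motivation

An incomplete observation is informative about a regression coefficient in several ways. It helps to estimate the covariance of the covariates, the regression on the recorded variables, and the residual variance of that regression. Its value depends on how much signal it misses, and may differ from that of other observations by orders of magnitude.

Likelihood theory accounts for these effects when the dimension and the parameters are fixed and every pattern is seen many times. Minimax theory allows the dimension to grow, but describes the worst case up to unspecified constants. This leaves three questions:

- Is likelihood efficiency attainable when the effective sample size is only a large multiple of the dimension?
- Is it attainable uniformly over the patterns, the noise level and the covariance?
- When does the Cramér–Rao bound describe the true difficulty of the problem?

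### 1.2 Formal setting

Let $Z=(X^T,Y)^T\in\mathbb R^{p+1}$ have positive-definite second moment matrix $\Omega$. Write
$$\Sigma=\mathbb E[XX^T],\qquad \beta=\Sigma^{-1}\mathbb E[XY],\qquad \epsilon=Y-X^T\beta,\qquad \sigma^2=\mathbb E[\epsilon^2].$$
Our upper bounds do not require the linear model to be well-specified.

We use the sampling scheme of Risebrow and Berrett (2026), henceforth RB. There are distinct sets $O_1,\dots,O_K$ with union $[p]$. We observe $n_k\ge1$ copies of $(X_{O_k},Y)$ for each $k\in[K]$, and $n_0=N\ge0$ copies of $X$. All rows are independent.

Set $n_{\mathcal L}=\sum_{k\ge1}n_k$ and $n_{\min}=\min_{k\ge1}n_k$. Let $n_{\rm cc}$ be the number of complete labelled rows, so that $N_X=N+n_{\rm cc}$ rows contain every covariate. Let $m_{jl}$ count the rows, labelled or not, that contain covariates $j$ and $l$, and put $m=\min_{j,l}m_{jl}$. A *modality* is a maximal set of covariates that are always observed together. There are $L\le2^K$ modalities.

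For $b\in\mathbb R^p$, let $v_b=(-b^T,1)^T$ and
$$\ell(b)=v_b^T\Omega v_b=\sigma^2+\|b-\beta\|_\Sigma^2,$$
where $\|x\|_M^2=x^TMx$. Let $\phi_k$ minimise $\ell$ over vectors supported on $O_k$. The residual variance of pattern $k$ is $d_k=\ell(\phi_k)$, and $d_*=\min_{k\ge1}d_k$.

We next describe the information in the design. Put $A_0=[p]$ and $A_k=O_k\cup\{p+1\}$ for $k\ge1$. For a symmetric matrix $H$ of order $p+1$, write $H_k=H_{A_kA_k}$. Let $e$ be the last basis vector and let $\Omega^t=\Omega+tee^T$, which corresponds to noise variance $\sigma^2+t$. Define
$$D_k^tH=(\Omega_k^t)^{-1/2}H_k(\Omega_k^t)^{-1/2},\qquad Q_t(H)=\sum_{k=0}^Kn_k\|D_k^tH\|_F^2,\qquad |H|_t=\max_{0\le k\le K}\|D_k^tH\|_{\rm op}.$$
We call $\nu>0$ an *admissible sample size* if
$$\nu\|D_k^tH\|_F^2\le Q_t(H)\qquad\text{for all }H,\ t\ge0\text{ and }0\le k\le K.\tag{1}$$
The Fisher information of the model $Z\sim N(0,\Omega)$ is $Q_0/2$. Thus (1) asks that the whole dataset be as informative as $\nu$ rows of any one pattern, at the true noise level and above.

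The derivative of $\beta$ in direction $H$ is $\Sigma^{-1/2}a(H)$, where $a(H)=\Sigma^{-1/2}(Hv_\beta)_{[p]}$. With all parameters unknown, the Gaussian Cramér–Rao matrix $V$ and the associated prediction risk $\mathcal R$ are therefore given by
$$x^TVx=2\sup_{H\ne0}\frac{\{x^T\Sigma^{-1/2}a(H)\}^2}{Q_0(H)},\qquad \mathcal R=\operatorname{Tr}(\Sigma V).\tag{2}$$

We shall refer to two examples from RB.

**Example 1 (unstructured pattern).** Each covariate appears in at least $\rho n_{\mathcal L}$ labelled rows, and each pair in at least $\rho^2n_{\mathcal L}$.

**Example 2 (simple monotonic pattern).** Here $K=2$, $O_1=[p]$ and $O_2=[p-p_0]$.

### 1.3 Existing work

The closest result is Theorem 1 of RB. For fixed $K$, bounded eigenvalues and $n_{\min}\gtrsim p$, their weighted imputation estimator has squared Euclidean risk at most a constant multiple of
$$\sigma^2\sum_{j=1}^p\frac1{\alpha_j}+\|\beta\|_2^2\,\zeta,\qquad\text{where }\alpha_j=\sum_{k\ge1:\,j\in O_k}\frac{n_k\sigma^2}{d_k}.\tag{3}$$
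Here $\zeta$ is the squared operator norm error of a covariance estimate, such as $p/N$. Their Theorem 4 treats a balanced version of Example 1 when $\|\beta\|_2\lesssim\sigma$. For independently missing entries, Loh and Wainwright (2012) and Wang et al. (2019) study sparse regression, and Balakrishnan et al. (2017) analyse the EM algorithm.

Efficient estimation from incomplete data is studied by Robins et al. (1994), Li et al. (2024) and Berrett (2024). Their semiparametric theory does not give the uniformity in dimension, patterns and noise level sought here. Recent finite-sample work concerns departures from missingness completely at random (Verchand et al., 2026; Caramanis et al., 2026) and logistic regression (Ray Choudhury et al., 2026).

Several ingredients of our method are classical. Generalised least squares for covariance matrices, and its efficiency in fixed dimension, are due to Anderson (1973); for incomplete data, see Hartley and Hocking (1971) and Lee (1986). Cross-fitting appears in Schick (1986), and discretising a preliminary estimator is Le Cam's device (van der Vaart, 1998, Section 5.7). Our repeated halving of a variance bound resembles the recursive preconditioning of Kamath et al. (2019). What is new is the construction of the weights from a fixed number of folds at any noise level, and the sharp finite-sample analysis under (1).

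### 1.4 Contributions and outline

- Theorem 1 replaces (3) by the Cramér–Rao bound, up to an exponentially small term. For Gaussian data the leading constant is one and the relative remainder is $O(p/\nu)$. One estimator covers structured and unstructured missingness.
- Theorem 2 replaces (3) by a constant multiple of $\operatorname{Tr}V$ under the moment conditions of RB. This is never of larger order than the rates they derive, and can be arbitrarily smaller.
- Theorem 3 and its corollaries show that the local minimax rate is $\min\{\mathcal R,d_*\}$. They also give exact local and global minimax constants.

**Table 1.** Comparison of the low-dimensional results, omitting technical conditions. SNR denotes the signal-to-noise ratio.

| | RB, structured | RB, unstructured | Theorems 1 and 3 |
|---|---|---|---|
| Patterns | fixed number | balanced | any satisfying (1) |
| Sample size | $n_{\min},m\gtrsim p$ | effective sizes $\gtrsim\max\{p,1/\rho\}\log(p/\rho)$ | $\nu\gtrsim p$ |
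| Condition number | bounded | bounded | arbitrary if $N_X\ge\nu$ |
| SNR for optimality | bounded, unless $N$ is large | bounded | unbounded |
| Tails of the covariates | sub-Gaussian | sub-Gaussian | Assumption 1 |
| Optimality | worst-case rate | worst-case rate | local, with exact Gaussian constant |

Section 2 presents the estimator and the results. The proofs are in Appendix A.

### 1.5 Notation

The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. For a linear map $f$ between Euclidean spaces, $f^*$ is its adjoint, $\|f\|$ its operator norm and $\|f\|_{\rm HS}$ its Hilbert–Schmidt norm. The sub-exponential and sub-Gaussian norms $\psi_1$ and $\psi_2$ are as in Vershynin (2018). Positive constants $C,c$ may change between occurrences, and depend only on the quantities named in the relevant statement.

## 2 Low-dimensional results

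The Gaussian likelihood is not concave, but every observed product of two variables is unbiased for an entry of $\Omega$. This suggests estimating $\Omega$ by least squares. Let $k(i)$ be the pattern of row $i$. For a set of rows $\mathcal F$ and a symmetric matrix $W$ whose blocks $W_k$ are all positive-definite, define
$$T(W,\mathcal F)=\operatorname*{arg\,min}_{T=T^T}\sum_{i\in\mathcal F}\big\|W_{k(i)}^{-1/2}(Z_iZ_i^T-T)_{k(i)}W_{k(i)}^{-1/2}\big\|_F^2,\tag{4}$$
whenever the minimiser is unique. The efficient choice is $W=\Omega$. The difficulty is that every block $\Omega_k$ must be learned to small relative error, although it may be nearly singular and its pattern may occur only once.

**Assumption 1.** With $z=\Omega^{-1/2}Z$, we have $\|z^TFz-\operatorname{Tr}F\|_{\psi_1}\le\kappa\|F\|_F$ for every symmetric $F$.

Set $\mu=\sup_{F\neq0}\operatorname{Var}(z^TFz)/(2\|F\|_F^2)$, so that $\mu\le C\kappa^2$. For centred Gaussian data, $\kappa$ is a universal constant and $\mu=1$. By the Hanson–Wright inequality, Assumption 1 also holds for linear images of independent, standardised sub-Gaussian variables.

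**Assumption 2.** We know $\lambda_-,\lambda_+>0$ such that $\lambda_-I\preceq\Sigma\preceq\lambda_+I$.

**Assumption 3.** For some $C_s\ge1$ and $\chi\in(0,1]$, we have $\mathbb P(|X^Tx|\le t\|x\|_\Sigma)\le(C_st)^\chi$ for all $x\ne0$ and $t>0$.

The last condition is the small-ball condition of Mourtada (2022), which Gaussian covariates satisfy with $C_s=\chi=1$. We work in either of two cases:

- **Case (a).** Assumption 2 holds. We set $\Lambda=\lambda_+/\lambda_-$.
- **Case (b).** Assumption 3 holds and $N_X\ge\nu$. We set $\Lambda=3$, and place no restriction on $\Sigma$.

Assign the rows independently and uniformly to six folds $\mathcal F_1,\dots,\mathcal F_6$. Let $\mathcal H_1$ be the union of the first three folds and $\mathcal H_2$ the union of the others.

**Step 1 (scale).** Let $\tau_0$ be the smallest integer power of two that is at least twice the mean squared response in $\mathcal F_1$. In case (a), put $\tilde\Sigma=\lambda_+I$. In case (b), let $\tilde\Sigma$ be twice the sample second moment matrix of $X$ over the rows of $\mathcal F_1$ containing every covariate. Return $\hat\beta=0$ if $\tau_0$ is undefined. In case (b), do the same if there are fewer than $N_X/12$ such rows or $\tilde\Sigma$ is singular. Otherwise define
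$$W(b,\tau)=\begin{pmatrix}\tilde\Sigma&\tilde\Sigma b\\ b^T\tilde\Sigma&b^T\tilde\Sigma b+\tau\end{pmatrix},\qquad \mathbb L_\tau=\sqrt{\tau/p}\;\tilde\Sigma^{-1/2}\mathbb Z^p.$$

**Step 2 (descent).** Start from $(b,\tau)=(0,\tau_0)$ and repeat the following at most $n_{\mathcal L}$ times.

1. Compute $T=T(W(b,\tau),\mathcal F_2)$. Stop if $T$ is undefined or its covariate block $T_0$ is not positive-definite.
2. Minimise $v_\phi^TTv_\phi$ over vectors $\phi$ supported on one of the sets $O_k$. Round the minimiser to a point $b'\in\mathbb L_{\tau/2}$ nearest in $\|\cdot\|_{\tilde\Sigma}$.
3. If the minimum is at most $\tau/16$ and $\|b'-b\|_{\tilde\Sigma}^2\le4\Lambda\tau$, move to $(b',\tau/2)$. Otherwise stop.

**Step 3 (weights).** With the final state $(b,\tau)$, put $\hat W^{(1)}=T(W(b,\tau),\mathcal F_3)$. Obtain $\hat W^{(2)}$ in the same way from the three folds of $\mathcal H_2$.

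**Step 4 (cross-fitting).** Put
$$\hat T=\tfrac12\big\{T(\hat W^{(2)},\mathcal H_1)+T(\hat W^{(1)},\mathcal H_2)\big\},\qquad \bar\beta=\hat T_0^{-1}(\hat Te)_{[p]}.$$
Take $(b,\tau,\tilde\Sigma)$ from $\mathcal H_1$. Return $\hat\beta=\bar\beta$ if it is defined and $\|\bar\beta-b\|_{\tilde\Sigma}^2\le4\Lambda\tau$. Otherwise return $\hat\beta=b$.

The procedure uses polynomially many matrix operations and coordinatewise roundings. It needs no knowledge of $\nu$, $\sigma$ or $\|\beta\|_2$.

### 2.1 Upper bounds

**Theorem 1.** *Suppose that Assumption 1 holds, that $\nu$ is admissible, and that we are in case (a) or (b). There are constants $C,c$ such that, if $\nu\ge Cp$, then*
$$\mathbb E\|\hat\beta-\beta\|_\Sigma^2\le\min\Big\{\Big(\mu+\frac{Cp}{\nu}\Big)\mathcal R,\ Cd_*\Big\}+Ce^{-c\nu}\,\mathbb E[Y^2].$$
*In case (a), we also have*
$$\mathbb E\|\hat\beta-\beta\|_2^2\le\Big(\mu+\frac{Cp}{\nu}\Big)\operatorname{Tr}V+\frac{C}{\lambda_+}e^{-c\nu}\,\mathbb E[Y^2].$$
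*The constants depend only on $(\kappa,\Lambda)$ in case (a), and on $(\kappa,C_s,\chi)$ in case (b). In particular, they are universal for Gaussian data in case (b).*

A relative remainder of order $p/\nu$ arises even without missing values. For $n$ complete Gaussian rows, we have $\nu=n$ and $\mathcal R=\sigma^2p/n$, while the minimax risk over $\beta\in\mathbb R^p$ is $\sigma^2p/(n-p-1)$ (Mourtada, 2022).

The next two propositions make $\nu$ and $V$ explicit. For $\Gamma\ge1$, let $h_j(\Gamma)$ count the labelled rows that contain covariate $j$ and whose pattern satisfies $d_k\le\Gamma d_*$.

**Proposition 1.** *Each of the following numbers is admissible whenever it is positive:*

1. *$n_{\rm cc}$ and $\min\{N,n_{\min}\}$, for every $\Omega$;*
2. *$\min\{n_{\min},m/\Lambda^2\}$, in case (a);*
3. *$c\,\Gamma^{-2}\min\{m,\min_jh_j(\Gamma)\}$ for any $\Gamma\ge1$, in case (a), where $c=c(\Lambda)$.*

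Parts 1 and 2 cover the structured designs of RB at every SNR. Part 1 also shows that $Cp$ complete rows suffice, whatever the other patterns and the covariance may be.

In part 3, every labelled row is counted if $\Gamma=1+\|\beta\|_\Sigma^2/\sigma^2$. At bounded SNR, Example 1 therefore only needs $\min\{\rho n_{\mathcal L},\rho^2n_{\mathcal L}+N\}\ge Cp$. The same is true as $\sigma\to0$ if the $d_k$ remain comparable.

**Proposition 2.** *Suppose that some $\nu$ is admissible. Then $\sigma^2\Sigma^{-1}/n_{\mathcal L}\preceq V$, and $V\preceq\sigma^2\Sigma^{-1}/n_{\rm cc}$ if $n_{\rm cc}>0$. In case (a),*
$$\operatorname{Tr}V\le4\Lambda^2\Big(\frac{\sigma^2}{\lambda_-}\sum_{j=1}^p\frac1{\alpha_j}+\sum_{j,l=1}^p\frac{\beta_l^2}{m_{jl}}\Big).$$

The double sum is at most $\|\beta\|_2^2\max_l\sum_jm_{jl}^{-1}$. This recovers the semi-supervised, supervised and unstructured rates of RB.

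Proposition 2 also gives $\min\{\mathcal R,d_*\}\ge\sigma^2/n_{\mathcal L}$. The exponential terms in Theorem 1 can therefore be absorbed into the other terms once
$$\nu\ge C\big\{p+\log\big(n_{\mathcal L}\,\mathbb E[Y^2]/\sigma^2\big)\big\}.\tag{5}$$

Assumption 1 is stronger than the tail conditions of RB. Under their conditions we lose the leading constant, but retain the order of the bound.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold, that $\|X\|_{\psi_2}\le C_X$, and that $\mathbb E[\epsilon^8]^{1/4}\le\kappa_\epsilon\sigma^2$. Suppose that we know $\kappa_L>0$ and $q\ge0$ with $\kappa_L\le d_k\le n_{\min}^q\kappa_L$ for all $k\in[K]$. There are an estimator $\check\beta$ and a constant $C=C(\lambda_\pm,C_s,\chi,C_X,\kappa_\epsilon,K,q)$ such that, if $\min\{n_{\min},m\}\ge Cp$, then*
$$\mathbb E\|\check\beta-\beta\|_2^2\le C\operatorname{Tr}V.$$

RB use a condition of the same form on $\kappa_L$ to estimate their weights (their Theorem 2), and the condition on $m$ to estimate $\Sigma$.

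### 2.2 Lower bounds

In this section the data are centred Gaussian. Primes mark quantities computed from a second matrix $\Omega'$. For $r\in(0,1/2]$ and $\gamma>0$, define the neighbourhood
$$\mathcal N(r,\gamma)=\big\{\Omega'\succ0:\ |\Omega'-\Omega|_0\le r,\ \ \|\beta'-\beta\|_\Sigma^2\le r^2\mathcal R/\gamma\big\}.$$

**Theorem 3.** *Let $\nu$ be admissible at $\Omega$, let $\gamma\ge p/\nu+\mathcal R/d_*$, and let $\Sigma\preceq M\preceq\Lambda\Sigma$ for some $\Lambda\ge1$. Then, with $C=C(\Lambda)$,*
$$\inf_{\tilde\beta}\sup_{\Omega'\in\mathcal N(r,\gamma)}\mathbb E_{\Omega'}\|\tilde\beta-\beta'\|_M^2\ \ge\ \frac{1-Cr}{1+C\gamma/r^2}\operatorname{Tr}(MV).$$
*Moreover, throughout $\mathcal N(r,\gamma)$ we have $\mathcal R'\le(1+Cr)\mathcal R$ and $d_*'\le(1+r)d_*$, and $\nu/9$ is admissible.*

**Corollary 1.** *Suppose that $\nu$ is admissible and satisfies (5), in case (a) or (b). Put $\gamma=p/\nu+\mathcal R/d_*$.*

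1. *For a sufficiently small constant $r$, the minimax prediction risk over $\mathcal N(r,\gamma)$ is of order $\min\{\mathcal R,d_*\}$.*
2. *If $\gamma\to0$ and $r=\gamma^{1/3}$, it equals $\{1+O(\gamma^{1/3})\}\mathcal R$.*

*Both are attained by $\hat\beta$, run with bounds $\lambda_-/2$ and $2\lambda_+$ in case (a).*

We also obtain the exact constant for the Gaussian class in the lower bounds of RB. Fix $\lambda_-<\lambda_+$. Let $\mathcal P$ consist of the Gaussian laws satisfying Assumption 2 with $\|\beta\|_2\le B$ and $0<\sigma\le R$, and put $\mathcal V=\sup_{\mathcal P}\operatorname{Tr}V$.

**Corollary 2.** *Consider any sequence of dimensions, designs and radii for which $\nu$ is admissible throughout $\mathcal P$ and*
$$\frac{p+\log\{n_{\mathcal L}(1+B/R)\}}{\nu}\to0,\qquad\frac{\mathcal V}{\min\{B^2,R^2\}}\to0.$$
*Suppose that $n_{\rm cc}\ge1$ or $B=O(R)$. Then*
$$\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta\|_2^2=\{1+o(1)\}\mathcal V,$$
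*and $\hat\beta$ attains this risk.*

### 2.3 Discussion

#### 2.3.1 Simple monotonic pattern

In Example 2, let $\theta=d_2-\sigma^2$ be the variance of the signal missed by the second pattern. For every $\Sigma$,
$$\mathcal R=\frac{p-p_0}{n_1/\sigma^2+u_1}+\frac{p_0-1}{n_1/\sigma^2}+\frac1{n_1/\sigma^2+u_2},\tag{6}$$
where
$$u_1=\Big(\frac{d_2}{n_2}+\frac\theta{N+n_1}\Big)^{-1},\qquad u_2=2\theta\Big(\frac{d_2^2}{n_2}+\frac{\sigma^4}{n_1}+\frac{\theta^2}{N+n_1}\Big)^{-1}.$$
Here $\nu=n_1$ is admissible and $\mathcal R/d_*\le p/n_1$. Under (5), formula (6) is thus the exact first-order local minimax risk whenever $p/n_1\to0$.

It never exceeds $\sigma^2p/n_1$, whereas (3) diverges with $\|\beta\|_2$. The term $u_2$ measures what is learned by comparing the residual variances of the two patterns.

#### 2.3.2 Limits of the Cramér–Rao bound

The minimum with $d_*$ in Corollary 1 is needed. Take $O_1=\{1\}$, $O_2=\{2\}$, $\Sigma=I_2$ and $\beta=(1,0)^T$. Perturbing only $\mathbb E[X_2Y]$ in (2) gives $\mathcal R\ge1/n_2$, while $d_*=\sigma^2$ may be far smaller. A nearly perfect fit on the first covariate then reveals that the second coefficient is small.

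We make no claim when $\nu$ is of smaller order than $p$, which can happen if a few rows are much less noisy than all the others. Our exact constants are optimal for Gaussian data; other distributions may permit a smaller risk.

## Appendix A Low-dimensional proofs

Section A.1 collects four lemmas. The upper bounds are proved in Section A.2 and the lower bounds in Section A.3. Section A.4 contains the calculations for $\nu$ and $V$.

### A.1 Preliminary lemmas

By (1) and $\bigcup_kO_k=[p]$, the form $Q_t$ is positive-definite. Let $\mathbb H_t$ be the space of symmetric matrices with the inner product that $Q_t$ induces. We regard $D_k=D_k^t$ as a map from $\mathbb H_t$ to symmetric matrices with the Frobenius inner product, and write $D_{(i)}=D_{k(i)}$. Then
$$\sum_iD_{(i)}^*D_{(i)}=I,\qquad\|D_k\|\le\nu^{-1/2}\quad(0\le k\le K).\tag{7}$$
On $\mathbb H_0$, definition (2) reads $V=2\Sigma^{-1/2}aa^*\Sigma^{-1/2}$, so $\mathcal R=2\|a\|_{\rm HS}^2$.

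The matrices $\xi_i=D_{(i)}(Z_iZ_i^T-\Omega)$ are independent and centred. Each has the form $U(z_iz_i^T-I)U^T$ with $\|U\|_{\rm op}\le1$, because $\Omega\preceq\Omega^t$. Assumption 1 therefore gives
$$\|\langle F,\xi_i\rangle\|_{\psi_1}\le\kappa\|F\|_F,\qquad\operatorname{Var}\langle F,\xi_i\rangle\le2\mu\|F\|_F^2.\tag{8}$$

For a row $i$ of pattern $k$, let $S_iF=P_kFP_k$, where $P_k=(\Omega_k^t)^{1/2}W_k^{-1}(\Omega_k^t)^{1/2}$. The normal equations of (4) give
$$T(W,\mathcal F)-\Omega=\mathcal B^{-1}\sum_{i\in\mathcal F}D_{(i)}^*S_i\xi_i,\qquad\mathcal B=\sum_{i\in\mathcal F}D_{(i)}^*S_iD_{(i)}.\tag{9}$$
If $c_1\Omega_k^t\preceq W_k\preceq c_2\Omega_k^t$, then $S_i$ is self-adjoint with spectrum in $[c_2^{-2},c_1^{-2}]$.

**Lemma 1.** *Suppose that Assumption 1 holds and $\nu\ge p$. Let $E=U\sum_{i\in\mathcal F}D_{(i)}^*S_i\xi_i$, where $U$ and the $S_i$ are any deterministic linear maps with $\|U\|\max_i\|S_i\|\le\omega$. For $y>0$ and any linear $f:\mathbb H_t\to\mathbb R^d$,*
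$$\mathbb P(|E|_t>\omega y)\le e^{Cp-c\nu\min\{y,y^2\}},\qquad\big\||E|_t\big\|_{L^4}\le C\omega\sqrt{p/\nu},\qquad\big\|\|f(E)\|_2\big\|_{L^4}\le C\omega\|f\|_{\rm HS},$$
*with constants depending only on $\kappa$. Also, for any admissible $\nu$, a standard Gaussian element $G$ of $\mathbb H_0$ satisfies $\mathbb E|G|_0\le C\sqrt{p/\nu}$.*

*Proof.* For $u\in\mathbb H_t$, we have $\langle u,E\rangle=\sum_i\langle F_i,\xi_i\rangle$ with $F_i=S_i^*D_{(i)}U^*u$. By (7),
$$\sum_i\|F_i\|_F^2\le\omega^2\|u\|^2,\qquad\max_i\|F_i\|_F\le\omega\|u\|/\sqrt\nu.\tag{10}$$
Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and (8) yield
$$\mathbb P\big(|\langle u,E\rangle|>\omega\|u\|y\big)\le2\exp\big(-c\min\{y^2,y\sqrt\nu\}\big).$$
Hence $\|\langle u,E\rangle\|_{L^4}\le C\omega\|u\|$. Minkowski's inequality, applied to the squared coordinates of $f(E)$, gives the third bound.

For a unit vector $x$, the functional $H\mapsto x^T(D_kH)x$ has norm at most $\nu^{-1/2}$. Using $1/4$-nets, $|H|_t$ is at most twice the largest absolute value of $(K+1)9^{p+1}\le e^{Cp}$ such functionals, since $K\le2^p$. A union bound proves the first claim, and integration proves the second. The bound on $G$ follows from the same nets and the Gaussian maximal inequality. ∎

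**Lemma 2.** *We have $\Omega_k\preceq\Omega_k^t\preceq(1+t/d_*)\Omega_k$ for all $k$. If $\Sigma\preceq\tilde\Sigma\preceq\Lambda\Sigma$ and $\ell(b)\le\tau$, then $\Omega^\tau/3\preceq W(b,\tau)\preceq3\Lambda\Omega^\tau$.*

*Proof.* For $x$ supported on $O_k$, we have $\mathbb E(X^Tx+yY)^2\ge d_ky^2$, which proves the first claim.

The quadratic form of $W(b,\tau)$ at $(x,y)$ is $\|x+yb\|_{\tilde\Sigma}^2+\tau y^2$. Since $X^Tx+yY=X^T(x+yb)+y(Y-X^Tb)$,
$$\mathbb E(X^Tx+yY)^2\le2\|x+yb\|_\Sigma^2+2\tau y^2,\qquad\|x+yb\|_\Sigma^2\le2\mathbb E(X^Tx+yY)^2+2\tau y^2.$$
These inequalities give the second claim. ∎

**Lemma 3.** *Let $W=W(b,\tau)$ with $\tilde\Sigma=\lambda_+I$, and suppose that $\mathcal B$ is invertible. If $u\in\mathbb H_0$ represents a functional $H\mapsto x^THy$, then $S_iD_{(i)}\mathcal B^{-1}u$ has rank at most $4L+2$.*

*Proof.* Let $\Theta_k$ be $W_k^{-1}$ padded with zeros. Then $H=\mathcal B^{-1}u$ is the unique symmetric solution of
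$$\sum_{i\in\mathcal F}\Theta_{k(i)}H\Theta_{k(i)}=(xy^T+yx^T)/2.$$
Let $\mathcal U$ be spanned by $e$ and the restrictions of $x$ and $b$ to each modality, so that $\dim\mathcal U\le2L+1$. This space is invariant under $W$ and under the coordinate projection onto each $A_k$. Hence $\mathcal U$ and $\mathcal U^\perp$ are invariant under every $\Theta_k$.

Consider the symmetric matrices whose bilinear form vanishes on $\mathcal U^\perp\times\mathcal U^\perp$. They form a subspace that is invariant under the map on the left and contains the right-hand side. It therefore contains $H$, and so $\operatorname{rank}H\le2\dim\mathcal U$. Applying $S_iD_{(i)}$ cannot increase the rank. ∎

**Lemma 4.** *Write $g=(Hv_\beta)_{[p]}$ and $s=v_\beta^THv_\beta$. For $k\ge1$, put $\Sigma_k=\Sigma_{O_kO_k}$, $w_k=\beta-\phi_k$ and $s_k=s+2w_k^Tg+w_k^TH_0w_k$. Then $\|w_k\|_\Sigma^2\le d_k$ and*
$$\|D_k^tH\|_F^2=\|\Sigma_k^{-1/2}H_{O_kO_k}\Sigma_k^{-1/2}\|_F^2+\frac{2\|\Sigma_k^{-1/2}(g+H_0w_k)_{O_k}\|_2^2}{d_k+t}+\frac{s_k^2}{(d_k+t)^2}.\tag{11}$$
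*Moreover,*
$$|s|\le2d_*|H|_0+2\sqrt{d_*}\,\|a(H)\|_2.\tag{12}$$

*Proof.* We have $d_k=\sigma^2+\|w_k\|_\Sigma^2$ and $v_{\phi_k}=v_\beta+(w_k^T,0)^T$. The columns of $\Sigma_k^{-1/2}$, padded with a zero, and the vector $v_{\phi_k}/\sqrt{d_k+t}$ form an $\Omega_k^t$-orthonormal basis. Expressing $H_k$ in this basis gives (11).

For (12), choose $k$ with $d_k=d_*$. Both $|s_k|$ and $|w_k^TH_0w_k|$ are at most $d_*|H|_0$, and $|w_k^Tg|\le\sqrt{d_*}\|a(H)\|_2$. ∎

We also use Corollary 4 of Mourtada (2022). Under Assumption 3, the sample second moment matrix $\hat\Sigma$ of at least $\max\{6p,48\}/\chi$ copies of $X$ satisfies
$$\mathbb E\big[\lambda_{\min}(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})^{-4}\big]\le C(C_s,\chi).\tag{13}$$

### A.2 Proofs of upper bounds

**Proof of Theorem 1.** Let $M=\Sigma$, or alternatively $M=\lambda_+I$ in case (a). Put $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$. Then $I\preceq\tilde M\preceq\Lambda I$ and
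$$\operatorname{Tr}(MV)=2\|\tilde M^{1/2}a\|_{\rm HS}^2\ge\mathcal R.$$

The checks in Steps 2 and 4 ensure that $\|\hat\beta\|_{\tilde\Sigma}\le\sum_{j\ge0}2\sqrt{\Lambda2^{-j}\tau_0}$, unless Step 1 returns zero. Also $\mathbb E[\tau_0^4]\le C(\mathbb E[Y^2])^4$ and $\|\beta\|_\Sigma^2\le\mathbb E[Y^2]$. Using (13) and Cauchy–Schwarz in case (b), we obtain
$$\mathbb E\|\hat\beta-\beta\|_M^4\le C(\mathbb E[Y^2])^2.$$
Call an event *negligible* if its probability is at most $Ce^{-c\nu}$. By Cauchy–Schwarz, such events contribute only to the exponential term of the theorem.

*Controlling the split.* Taking $H=ee^T$ and $t=0$ in (1) gives $\nu/d_*^2\le\sum_{k\ge1}n_k/d_k^2$. Hence $J=\lceil\nu\rceil\le n_{\mathcal L}$. By (7) and the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), for each fold $\mathcal F$ and each $t$,
$$\mathbb P\Big(\sum_{i\in\mathcal F}D_{(i)}^*D_{(i)}\not\succeq I/12\Big)\le(p+1)^2e^{-\nu/48}.$$
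At $t=0$, let $\delta_0=\|2\sum_{i\in\mathcal H_1}D_{(i)}^*D_{(i)}-I\|$, which is unchanged if $\mathcal H_1$ is replaced by $\mathcal H_2$. This is the norm of a Rademacher series with variance parameter at most $1/\nu$. Theorem 4.1 of Tropp (2012) gives $\mathbb P(\delta_0>y)\le2(p+1)^2e^{-\nu y^2/2}$. In particular, $\mathbb E[\delta_0^2]\le Cp/\nu$.

Together with binomial tail bounds, these estimates show that the following hold off a negligible event:

- Each fold satisfies $\sum_{i\in\mathcal F}D_{(i)}^*D_{(i)}\succeq I/12$ at $t=0$ and at every power of two in $[2^{-J}\mathbb E[Y^2],6\mathbb E[Y^2]]$.
- Each fold has at least $n_{\mathcal L}/12$ labelled rows. In case (b), it also has at least $N_X/12$ rows containing every covariate.
- We have $\delta_0\le1/2$.

We condition on such a split until the last line of the proof.

*Controlling the descent.* By Bernstein's inequality, with a net argument in case (b), Step 1 gives
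$$\mathbb E[Y^2]\le\tau_0\le6\mathbb E[Y^2],\qquad\Sigma\preceq\tilde\Sigma\preceq\Lambda\Sigma$$
in both halves, off a negligible event. Condition on such an outcome of $\mathcal F_1$, and put $\tau_j=2^{-j}\tau_0$.

The points $b\in\mathbb L_\tau$ with $\ell(b)\le\tau$ correspond to integer points in a Euclidean ball of radius $\sqrt{\Lambda p}$. The unit cubes centred at these points lie in a ball of radius $(\sqrt\Lambda+1/2)\sqrt p$, so there are at most $e^{Cp}$ of them. For each such point with $\tau=\tau_j$ and $j<J$, Lemma 2 and (9) allow us to apply Lemma 1 with $t=\tau_j$ and $\omega\le C$. Since $\nu\ge Cp$, a union bound shows that, off a negligible event,
$$|T(W(b,\tau_j),\mathcal F_2)-\Omega|_{\tau_j}\le\tfrac1{32}\quad\text{for all }j<J\text{ and all }b\in\mathbb L_{\tau_j}\text{ with }\ell(b)\le\tau_j.\tag{14}$$
This simultaneous bound is what permits the reuse of $\mathcal F_2$.

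We claim that on this event every state $(b_j,\tau_j)$ reached with $j\le J$ satisfies $\max\{\ell(b_j),d_*\}\le\tau_j$. This is true for $j=0$. Suppose that it holds at a state $(b,\tau)$ with index $j<J$. For every $\phi$ supported on some $O_k$, (14) gives
$$|v_\phi^TTv_\phi-\ell(\phi)|\le\{\ell(\phi)+\tau\}/32.$$
It also gives $T_0\succ0$. There are two possibilities.

- If the minimum in Step 2 exceeds $\tau/16$, the descent stops. In this case $d_*+(d_*+\tau)/32>\tau/16$, so $\tau<33d_*$.
- Otherwise the minimiser satisfies $d_*\le\ell(\phi)\le3\tau/31\le\tau/8$. Rounding gives $\|b'-\phi\|_{\tilde\Sigma}^2\le\tau/8$, and hence $\ell(b')\le\tau/2$. Also $\|b'-b\|_{\tilde\Sigma}\le\sqrt\Lambda(\sqrt\tau+\sqrt{\tau/2})\le2\sqrt{\Lambda\tau}$. The move is therefore made, and the claim holds at the next state.

If the descent reaches index $J$, all later moves, including that in Step 4, have total $\tilde\Sigma$-length at most $C\sqrt{\tau_J}$. Whether or not it reaches $J$, we conclude that
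$$\|\hat\beta-\beta\|_M^2\le C\big(d_*+2^{-J}\mathbb E[Y^2]\big).$$
This proves the bound involving $d_*$. It proves the whole theorem if $d_*\le6\cdot2^{-J}\mathbb E[Y^2]$. In the remaining case $\tau_J<d_*$, so the descent stops before index $J$, with $\ell(b)\le\tau\le33d_*$.

*Controlling the weights.* From now on $t=0$. Lemma 2 gives $\Omega_k/3\preceq W(b,\tau)_k\preceq102\Lambda\Omega_k$ for every $k$. Conditionally on the first two folds, Lemma 1 thus applies to $\hat W^{(1)}-\Omega$ with $\omega\le C$. The same reasoning applies to the second half.

Let $\mathcal G_h$ be the event that Step 1 succeeds as above in half $h$, that (14) holds there, and that $|\hat W^{(h)}-\Omega|_0\le1/2$. It depends only on the data in $\mathcal H_h$, and its complement is negligible. For the analysis, replace $\hat W^{(h)}$ by $\Omega$ outside $\mathcal G_h$. This leaves $\hat T$ unchanged on $\mathcal G_1\cap\mathcal G_2$. Now $\delta_h=|\hat W^{(h)}-\Omega|_0$ satisfies
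$$\delta_h\le1/2,\qquad\|\delta_h\|_{L^4}\le C\sqrt{p/\nu}\qquad(h=1,2).$$
Put $\eta^2=p/\nu+\delta_0^2$.

*Linearising $\hat T$.* By (9), $E=\hat T-\Omega$ equals $E_1+E_2$, where
$$E_h=(2\mathcal B_h)^{-1}\sum_{i\in\mathcal H_h}D_{(i)}^*S_i\xi_i.$$
The operators in $E_h$ depend only on the other half. They satisfy $2\mathcal B_h\succeq cI$, $\|S_i-I\|\le C\delta_{3-h}$ and $\|2\mathcal B_h-I\|\le C(\delta_0+\delta_{3-h})$.

Define $E_h^\circ=\sum_{i\in\mathcal H_h}D_{(i)}^*\xi_i$ and
$$\tilde E_h=E_h-E_h^\circ=\{(2\mathcal B_h)^{-1}-I\}\sum_{i\in\mathcal H_h}D_{(i)}^*S_i\xi_i+\sum_{i\in\mathcal H_h}D_{(i)}^*(S_i-I)\xi_i.$$
Let $E^\circ$ and $\tilde E$ be the sums of these over $h$. Apply Lemma 1 conditionally on the other half, noting that both terms of $\tilde E_h$ have $\omega\le C(\delta_0+\delta_{3-h})$. This gives
$$\begin{aligned}\big\||E|_0\big\|_{L^4}+\big\||E^\circ|_0\big\|_{L^4}&\le C\eta,&\qquad\big\||\tilde E|_0\big\|_{L^4}&\le C\eta^2,\\ \|a(E)\|_{L^4}+\|a(E^\circ)\|_{L^4}&\le C\sqrt{\mathcal R},&\|a(\tilde E)\|_{L^4}&\le C\eta\sqrt{\mathcal R}.\end{aligned}\tag{15}$$
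It also shows that $\{|E|_0>1/2\}$ is negligible.

Write $A=D_0E$. Since $(\Omega v_\beta)_{[p]}=0$, when $|E|_0\le1/2$ we have
$$\Sigma^{1/2}(\bar\beta-\beta)=(I+A)^{-1}a(E).$$
If Step 4 rejects $\bar\beta$ on $\mathcal G_1$, then $\|\bar\beta-b\|_M>2\|b-\beta\|_M$ for either choice of $M$. Rejection therefore reduces the loss.

Now use $(I+A)^{-1}=I-A+A^2(I+A)^{-1}$. Off a negligible event, we obtain
$$\|\hat\beta-\beta\|_M^2\le\|(I-A)a(E)\|_{\tilde M}^2+C|E|_0^2\|a(E)\|_2^2.$$
The right-hand side is non-negative everywhere, so we may bound it by its unrestricted expectation. By (15), this is at most
$$\mathbb E\|a(E)\|_{\tilde M}^2+2|\mathbb E\Psi(E,E,E)|+C\eta^2\mathcal R,\tag{16}$$
where $\Psi(H,H',H'')=a(H)^T\tilde M(D_0H')a(H'')$.

*Controlling the quadratic term.* Fix $u\in\mathbb H_0$. For $i\in\mathcal H_h$, put $F_i=S_iD_{(i)}(2\mathcal B_h)^{-1}u$, so that $\langle u,E_h\rangle=\sum_{i\in\mathcal H_h}\langle F_i,\xi_i\rangle$. Summing over both halves gives $\sum_iD_{(i)}^*F_i=u$. By (7), it follows that $\sum_i\langle F_i-D_{(i)}u,D_{(i)}u\rangle=0$, and so
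$$\sum_i\|F_i\|_F^2=\|u\|^2+\sum_i\|F_i-D_{(i)}u\|_F^2\le\{1+C(\delta_0^2+\delta_1^2+\delta_2^2)\}\|u\|^2.$$
Conditioning on the other half and using (8), we find that
$$\mathbb E\langle u,E_1\rangle^2+\mathbb E\langle u,E_2\rangle^2\le2\mu(1+C\eta^2)\|u\|^2.$$

Both $E_h$ and $\tilde E_h$ are centred given the other half, and $E_h^\circ$ depends only on its own half. Hence $\mathbb E[\langle u,E_1^\circ\rangle\langle u,E_2\rangle]=0$ and $\mathbb E[\langle u,\tilde E_1\rangle\langle u,E_2^\circ\rangle]=0$. By Cauchy–Schwarz and Lemma 1,
$$\big|\mathbb E[\langle u,E_1\rangle\langle u,E_2\rangle]\big|=\big|\mathbb E[\langle u,\tilde E_1\rangle\langle u,\tilde E_2\rangle]\big|\le C\eta^2\|u\|^2.$$
Summing over the coordinates of $\tilde M^{1/2}a$ yields
$$\mathbb E\|a(E)\|_{\tilde M}^2\le(\mu+C\eta^2)\operatorname{Tr}(MV).$$

*Controlling the cubic term.* Replace $E$ by $E^\circ$ in one argument of $\Psi$ at a time. By (15) and Hölder's inequality, this changes the expectation by at most $C\eta^2\mathcal R$.

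The summands $\zeta_i=D_{(i)}^*\xi_i$ of $E^\circ$ are independent and centred, so
$$\mathbb E\Psi(E^\circ,E^\circ,E^\circ)=\sum_i\mathbb E\Psi(\zeta_i,\zeta_i,\zeta_i).$$
By (7) and (8), we have $\|D_0\zeta_i\|_{\rm op}\le\|\xi_i\|_F/\nu$, $\mathbb E\|\xi_i\|_F^2\le Cp^2$ and $\|a(\zeta_i)\|_{L^4}\le C\|aD_{(i)}^*\|_{\rm HS}$. The sum is therefore bounded in absolute value by
$$\frac{Cp}\nu\sum_i\|aD_{(i)}^*\|_{\rm HS}^2=\frac{Cp}\nu\|a\|_{\rm HS}^2.$$

Thus (16) is at most $(\mu+C\eta^2)\operatorname{Tr}(MV)$. Averaging over the split and using $\mathbb E[\eta^2]\le Cp/\nu$ completes the proof. ∎

**Proof of Theorem 2.** We construct an estimator whose normalised loss has a polynomial tail, and then combine independent copies of it.

Put $n=n_{\min}$, $\nu=\min\{n,m/\Lambda^2\}$, $t=0$ and $\tilde\Sigma=\lambda_+I$. Let $\alpha=1/\{72(q+1)\}$ and fix an integer $J'>2/\alpha$. Form $2J'$ disjoint folds, each with $\lfloor n_k/(2J')\rfloor$ rows of every pattern $k\ge0$.

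Each fold satisfies $\sum_{i\in\mathcal F}D_{(i)}^*D_{(i)}\succeq cI$. Indeed, it has a fixed fraction of every pattern, except for the unlabelled pattern when $N<2J'$. In that case the unlabelled rows carry at most a fraction $2J'/\nu\le1/2$ of $Q_0$.

*Concentration within a pattern.* Let $\Xi_k$ be the sum of $\xi_i$ over the $n'\le n_k$ rows of pattern $k$ in one fold. We claim that, for $y\ge C$,
$$\mathbb P\big(\|\Xi_k\|_{\rm op}>y(\sqrt{n_kp}+p)\big)\le\frac C{py^2}.\tag{17}$$
In the basis of Lemma 4, a labelled row is $(x_i,\varepsilon_i)$. Here $x_i$ is isotropic and sub-Gaussian, $\mathbb E[x_i\varepsilon_i]=0$, $\mathbb E[\varepsilon_i^2]=1$ and $\mathbb E[\varepsilon_i^8]\le C$.

For the covariate block, which is the only block when $k=0$, Bernstein's inequality and a net give failure probability $2e^{-cyp}$. For $\sum_i(\varepsilon_i^2-1)$, use Chebyshev's inequality. For the remaining block, expanding $U=\|\sum_ix_i\varepsilon_i\|_2^2$ gives $\mathbb EU\le Cn'p$ and
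$$\operatorname{Var}U\le n'\,\mathbb E\|x_1\varepsilon_1\|_2^4+2n'^2\|\mathbb E[\varepsilon_1^2x_1x_1^T]\|_F^2\le C(n'p^2+n'^2p).$$
A further application of Chebyshev's inequality proves (17).

*The preliminary fit.* On one fold, fit least squares separately in each labelled pattern. Let $b$ be the fit with the smallest mean squared residual, padded with zeros. Let $\tau$ be the larger of $\kappa_L$ and twice that mean squared residual. Define
$$\Delta=\max\{1,\ \ell(b)/\tau,\ \tau/(3d_*)\}.$$
Take $y=c\sqrt{n/p}$ in (17). With probability at least $1-C/n$, every labelled sample second moment matrix lies between $\Omega_k/2$ and $3\Omega_k/2$, and then $\Delta=1$.

By (13), Cauchy–Schwarz and the moments of $U$, the fit in pattern $k$ has expected value of $\ell$ at most $Cd_k$. Also $\mathbb E\tau\le3d_*$. Hence $\mathbb E\Delta\le Cn^q$, and for $y\ge1$,
$$\mathbb P(\Delta>y)\le C\min\{1/n,n^q/y\}\le Cy^{-1/(q+1)}.\tag{18}$$

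*One copy of the estimator.* On a second fold $\mathcal F$, let $T=T(W(b,\tau),\mathcal F)$ and $E=T-\Omega$. Let $T^\dagger$ minimise the same criterion subject to $T_0^\dagger\succeq\lambda_-I/2$, and put $\beta^\dagger=(T_0^\dagger)^{-1}(T^\dagger e)_{[p]}$. Its normalised loss satisfies
$$\mathcal E=\|\beta^\dagger-\beta\|_2^2/\operatorname{Tr}V\le C\|a(T^\dagger-\Omega)\|_2^2/\mathcal R.$$
The linear marginals of $z$ have bounded fourth moments, so a spectral decomposition gives $\operatorname{Var}\langle F,\xi_i\rangle\le C\|F\|_*^2$.

Condition first on a preliminary fit with $\Delta=1$. Then (10) holds with $\omega\le C$. For any functional $x^THy$, Lemma 3 gives $\|F_i\|_*\le C\|F_i\|_F$. Applied to the coordinates of $a$, this yields $\mathbb E\|a(E)\|_2^2\le C\mathcal R$.

For a unit vector $x$, the same argument gives $x^T(D_0E)x=\sum_k\langle F^{(k)},\Xi_k\rangle$, with
$$\|F^{(k)}\|_*\le C\min\{(n_k\nu)^{-1/2},\nu^{-1}\}$$
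for each pattern present in the fold. By (17) with constant $y$, we have $\|D_0E\|_{\rm op}\le C\sqrt{p/\nu}\le1/2$ with probability at least $1-C/p$. On this event $T^\dagger=T$. Unconditionally, therefore,
$$\mathbb P(\mathcal E>y)\le C/y+C/p.\tag{19}$$

For general $\Delta$, we have $\ell(b)\le\Delta\tau\le3\Delta^2d_*$ and $W(b,\Delta\tau)/\Delta\preceq W(b,\tau)\preceq W(b,\Delta\tau)$. By Lemma 2, the spectra of $S_i$ and $\mathcal B$ lie in $[c\Delta^{-4},C\Delta^2]$. Apply (10) to an orthonormal basis of $\mathbb H_0$ and use $\|F\|_*^2\le(p+1)\|F\|_F^2$. This gives $\mathbb E[Q_0(E)\mid b,\tau]\le C\Delta^{12}p^3$.

In the norm induced by $\mathcal B$, the matrix $T^\dagger$ is the projection of $T$ onto a convex set containing $\Omega$. Hence $\mathcal E\le CQ_0(T^\dagger-\Omega)\le C\Delta^6Q_0(E)$, and
$$\mathbb P(\mathcal E>y)\le\mathbb P(\Delta>y^{1/72})+Cp^3y^{-3/4}.$$
Use this bound with (18) when $y>p^6$, and use (19) otherwise. We obtain $\mathbb P(\mathcal E>y)\le Cy^{-\alpha}$ for all $y\ge1$.

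*Combining the copies.* The folds provide $J'$ independent copies of $\beta^\dagger$. Following Hsu and Sabato (2016), let $\check\beta$ be the copy that is the centre of the smallest ball containing more than half of the copies. If more than half lie within a given distance of $\beta$, then $\check\beta$ lies within three times that distance. Thus
$$\mathbb P\big(\|\check\beta-\beta\|_2^2>9y\operatorname{Tr}V\big)\le2^{J'}(Cy^{-\alpha})^{J'/2},$$
which is integrable over $y\ge1$. ∎

### A.3 Proofs of lower bounds

**Proof of Theorem 3.** We use the van Trees argument (Gill and Levit, 1995) on $\mathbb H_0$. A small increase in the noise variance will keep the prior inside the parameter space.

*The prior.* Define the norm
$$\mathsf n(H)=|H|_0+\sqrt{\gamma/\mathcal R}\,\|a(H)\|_2.$$
By (7), it is $2\sqrt\gamma$-Lipschitz. By Lemma 1, $\mathbb E\,\mathsf n(G)\le\varrho$, where $\varrho=C_0\sqrt\gamma$ for a universal $C_0\ge2$. The function $\varphi=(1-\mathsf n/(2\varrho))_+$ is therefore $1/2$-Lipschitz, and $\mathbb E[\varphi(G)^2]\ge1/4$.

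Consider the law with density proportional to $\varphi^2$ relative to the law of $G$. Its Fisher information for location, in a unit direction $u$, is at most
$$4\,\mathbb E\big\{2\partial_u\varphi(G)-\varphi(G)\langle G,u\rangle\big\}^2\le16.$$
Let $H$ be $r/(8\varrho)$ times a draw from this law. Its density is Lipschitz and is supported on the compact set $\{\mathsf n\le r/4\}$. Its information is at most $C\gamma r^{-2}I$.

*The submodel.* Put $\Omega'=\Omega+\tfrac34rd_*ee^T+H$. Since $|ee^T|_0=1/d_*$, we have $|\Omega'-\Omega|_0\le r$. As $\gamma\ge\mathcal R/d_*$, (12) gives $|v_\beta^THv_\beta|\le2d_*\mathsf n(H)\le rd_*/2$. The Schur complement of the covariate block of $\Omega'$ is therefore
$$\sigma^2+\tfrac34rd_*+v_\beta^THv_\beta-a(H)^T(I+D_0H)^{-1}a(H)\ \ge\ \sigma^2+\frac{rd_*}4-\frac{r^2d_*}8>0.$$
Moreover,
$$w=\Sigma^{1/2}(\beta'-\beta)=(I+D_0H)^{-1}a(H)$$
satisfies $\|w\|_2\le r\sqrt{\mathcal R/\gamma}$. Thus $\Omega'\in\mathcal N(r,\gamma)$. For any $w$ satisfying this last bound, (7) and $\gamma\ge p/\nu$ give
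$$\|u\mapsto(D_0u)w\|_{\rm HS}\le\sqrt{p/\nu}\,\|w\|_2\le r\sqrt{\mathcal R}.\tag{20}$$

*The Bayes risk.* Let $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$ and $\psi(H)=\tilde M^{1/2}w$. Estimating $\beta'$ in the $M$-norm is equivalent to estimating $\psi(H)$ in the Euclidean norm. The derivative of $\psi$ is
$$\dot\psi_H(u)=\tilde M^{1/2}(I+D_0H)^{-1}\{a(u)-(D_0u)w\}.$$
We have $2\|\dot\psi_0\|_{\rm HS}^2=\operatorname{Tr}(MV)$, and (20) yields $\|\dot\psi_H-\dot\psi_0\|_{\rm HS}\le Cr\|\dot\psi_0\|_{\rm HS}$.

Let $\mathsf s$ be the gradient in $H$ of the logarithm of the joint density of $H$ and the data. For any estimator $\tilde\psi$ with finite Bayes risk, integration by parts gives
$$\mathbb E\langle\tilde\psi-\psi(H),\dot\psi_0\mathsf s\rangle=\mathbb E\langle\dot\psi_H,\dot\psi_0\rangle_{\rm HS}\ge(1-Cr)\|\dot\psi_0\|_{\rm HS}^2.$$
The likelihood has information $Q_0'/2\le Q_0/\{2(1-r)^2\}$, and its score is centred given $H$. Hence
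$$\mathbb E\|\dot\psi_0\mathsf s\|_2^2\le\Big\{\frac1{2(1-r)^2}+\frac{C\gamma}{r^2}\Big\}\|\dot\psi_0\|_{\rm HS}^2.$$
Cauchy–Schwarz now proves the lower bound, which is trivial if $Cr\ge1$.

*Stability over the neighbourhood.* For any $\Omega'\in\mathcal N(r,\gamma)$, each block of $\Omega'+tee^T$ lies between $1-r$ and $1+r$ times the corresponding block of $\Omega^t$. This gives the statements about $d_*'$ and $\nu$, and also $Q_0'\ge(1+r)^{-2}Q_0$. Finally,
$$a'(u)=(\Sigma')^{-1/2}\Sigma^{1/2}\{a(u)-(D_0u)w\},$$
so (20) gives $\mathcal R'\le(1+Cr)\mathcal R$. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $M=\Sigma$. The losses defined by $\Sigma$ and $\Sigma'$ agree within factors $1\pm r$, and $\mathcal R/(1+\gamma)$ is of order $\min\{\mathcal R,d_*\}$. This gives both lower bounds.

For the upper bounds, apply Theorem 1 at each $\Omega'$, using the last statement of Theorem 3 and $\mathbb E_{\Omega'}[Y^2]\le2\mathbb E[Y^2]$. Condition (5) absorbs the exponential term. ∎

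**Proof of Corollary 2.** Proposition 2 gives $\mathcal V\ge R^2p/(\lambda_+n_{\mathcal L})$, so the upper bound follows from Theorem 1.

For the lower bound, fix a small $\eta>0$. Since $Q_t$ decreases in $t$, the matrix $V$ increases with $\sigma$. Choose a member of $\mathcal P$ with $\sigma=R$ and $\operatorname{Tr}V\ge(1-\eta)\mathcal V$. Replace its parameters $(\Sigma,\beta,R)$ by
$$\big((1-\eta)\Sigma+\tfrac\eta2(\lambda_-+\lambda_+)I,\ \ (1-\eta)\beta,\ \ (1-\eta)R\big).$$
Rescaling the response multiplies $V$ by $(1-\eta)^2$. The change of $\Sigma$ leaves $v_\beta$ fixed, and alters $Q_0(H)$ and $\|\Sigma^{-1}x\|_2$ by factors $1+O(\eta)$. At the new point, therefore, $\operatorname{Tr}V\ge(1-C\eta)\mathcal V$. Under either of the final hypotheses, $d_*$ is of order $R^2$ there.

Apply Theorem 3 at this point with
$$M=\lambda_+I,\qquad\gamma=\frac p\nu+\frac{\mathcal R}{d_*}+\frac{\mathcal R}{B^2}\to0,\qquad r=\gamma^{1/3}.$$
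Every $\Omega'\in\mathcal N(r,\gamma)$ has $\|\Sigma'-\Sigma\|_{\rm op}\le r\lambda_+$ and $\|\beta'-\beta\|_\Sigma\le rB$. Also $\|a(\Omega'-\Omega)\|_2\le2r\sqrt{d_*}$, so (12) gives $\sigma'^2\le v_\beta^T\Omega'v_\beta\le\sigma^2+6rd_*$. The neighbourhood is thus eventually contained in $\mathcal P$, and the minimax risk is at least $\{1-C\eta-o(1)\}\mathcal V$. Let $\eta\to0$. ∎

### A.4 Information calculations

**Proof of Proposition 1.** Put $\bar H=(\Omega^t)^{-1/2}H(\Omega^t)^{-1/2}$. Each $D_k^tH$ equals $U\bar HU^T$ for a matrix with $UU^T=I$. Hence $\|D_k^tH\|_F\le\|\bar H\|_F$, and $n_{\rm cc}$ is admissible. The admissibility of $\min\{N,n_{\min}\}$ is immediate from the definition of $Q_t$.

In case (a), keeping the unlabelled rows and the first term of (11) gives
$$\sum_{j,l\le p}m_{jl}H_{jl}^2\le\lambda_+^2Q_t(H).\tag{21}$$
Since $\|D_0^tH\|_F\le\|H_0\|_F/\lambda_-$, part 2 follows.

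For part 3, rescale so that $\lambda_+=1$ and $Q_t(H)=1$. Put $\bar m=\min\{m,\min_jh_j(\Gamma)\}$ and $d=d_*+t$. Call a labelled row *good* if its pattern has $d_k\le\Gamma d_*$. By (21), $\|H_0\|_F^2\le1/\bar m$. In the notation of Lemma 4, a good row of pattern $k$ satisfies
$$g_j^2\le2(g+H_0w_k)_j^2+C\Gamma d\sum_{l\le p}H_{jl}^2.$$
Average this over the good rows containing $j$, sum over $j$, and use (11). We obtain $\|g\|_2^2\le C\Gamma d/\bar m$.

There are at least $\bar m$ good rows, so by (11) one of them has $|s_k|\le\Gamma d/\sqrt{\bar m}$. The definition of $s_k$ then gives $|s|\le C\Gamma d/\sqrt{\bar m}$. For every $k\geq1$, (11) and $\|w_k\|_2^2\le C(d_k+t)$ now yield
$$\|D_k^tH\|_F^2\le C\big(\|H_0\|_F^2+\|g\|_2^2/d+s^2/d^2\big)\le C\Gamma^2/\bar m.$$
The case $k=0$ follows from the bound on $H_0$. ∎

**Proof of Proposition 2.** For the complete pattern, (11) equals
$$\|D_0H\|_F^2+2\|a(H)\|_2^2/\sigma^2+s^2/\sigma^4.$$
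Thus $Q_0(H)\ge2n_{\rm cc}\|a(H)\|_2^2/\sigma^2$. Conversely, $a(H)$ can be chosen freely subject to $H_0=0$ and $s=0$. The complete pattern dominates every other, so such matrices have $Q_0(H)\le2n_{\mathcal L}\|a(H)\|_2^2/\sigma^2$. Both matrix inequalities follow from (2).

In case (a), let $b_k$ be $\beta$ with the coordinates outside $O_k$ set to zero. Then $\ell(b_k)\le\Lambda d_k$, because $d_k\ge\sigma^2+\lambda_-\|\beta-b_k\|_2^2$. For $j\in O_k$, it follows that
$$(Hv_{b_k})_j^2\le\lambda_+\Lambda d_k\|D_kH\|_F^2,\qquad g_j=(Hv_{b_k})_j-\sum_{l\in[p]\setminus O_k}H_{jl}\beta_l.$$
Average the identity over the patterns containing $j$, with weights $n_k\sigma^2/(d_k\alpha_j)$. Jensen's inequality, Cauchy–Schwarz and (21) give
$$g_j^2\le2\Big(\frac{\lambda_+\Lambda\sigma^2}{\alpha_j}+\lambda_+^2\sum_{l}\frac{\beta_l^2}{m_{jl}}\Big)Q_0(H).$$
The result follows from $(\Sigma V\Sigma)_{jj}=2\sup_Hg_j^2/Q_0(H)$ and $\operatorname{Tr}V\le\lambda_-^{-2}\operatorname{Tr}(\Sigma V\Sigma)$. ∎

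**Proof of (6).** A block-triangular change of covariates makes $\Sigma=I$ and preserves the patterns, $\theta$ and $\mathcal R$. Write $O=O_2$. Then $w_2$ is supported outside $O$ and $\|w_2\|_2^2=\theta$. By (11),
$$\frac{Q_0(H)}2=\frac{N+n_1}2\|H_0\|_F^2+\frac{n_2}2\|H_{OO}\|_F^2+\frac{n_1\|g\|_2^2}{\sigma^2}+\frac{n_1s^2}{2\sigma^4}+\frac{n_2\|(g+H_0w_2)_O\|_2^2}{d_2}+\frac{n_2s_2^2}{2d_2^2}.$$
By (2), the minimum over $H_0$ and $s$ with $g$ fixed is $g^TV^{-1}g$. Use the identity
$$\min\Big\{\sum_ix_i^2/c_i:\ \sum_ix_i=x\Big\}=x^2\Big/\sum_ic_i,$$
first for the off-diagonal block of $H_0$, and then jointly for $s$ and $w_2^TH_0w_2$. This gives
$$g^TV^{-1}g=\frac{n_1}{\sigma^2}\|g\|_2^2+u_1\|g_O\|_2^2+u_2\frac{(w_2^Tg)^2}{\theta},$$
where the last term is zero if $\theta=0$. Summing the reciprocals of the eigenvalues proves (6). ∎
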